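# A Short Proof of the Reduction Theorem for Distributionally Robust Reinforcement Learning under Average Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Roch, Atia and Wang (2025) showed that a robust average reward MDP with robust optimal bias span $\mathcal H$ can be solved through its discounted version with $\gamma=1-\epsilon/\mathcal H$: every $\epsilon_\gamma$-optimal discounted policy loses at most $(8+5\epsilon_\gamma/\mathcal H)\epsilon$ in robust average reward. We give a proof of this theorem with two advantages. **Simplicity:** It consists of one telescoping inequality, applied twice. It needs no robust average reward Bellman equation and no bound on the span of a discounted value function. **Tightness:** Under the same hypotheses, it gives the bound $(1+\epsilon_\gamma/\mathcal H)\epsilon$, in which neither constant can be lowered.

## 1. Introduction

Robust reinforcement learning (RL) judges a policy by its worst performance over a set of transition kernels, to guard against errors in the model (Iyengar, 2005; Nilim & El Ghaoui, 2005). With discounting, the theory follows from the contraction principle. Under average reward the Bellman operator is no longer a contraction, and even the solvability of the Bellman equation is a substantial theorem (Wang et al., 2023b).

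It is therefore useful to reduce the second problem to the first. The main theorem of Roch et al. (2025, Theorem 3.4) does so with an explicit discount factor. Its proof, however, relies on the average reward theory that the reduction is meant to bypass. It approximates gains by discounted values from both sides, and controls the error through a solution of the robust average reward Bellman equation. Later span-based reductions (Yang et al., 2026; Lu et al., 2026) also start from such a solution.

In this paper, we show that lower bounds alone suffice, and that these require none of that theory. Our contributions are the following.

**A proof from one inequality:** Suppose that at every step the expected reward, plus the expected increase of a potential $u$, is at least $c$. Then the expected total reward over $n$ steps is at least $nc$ minus the span of $u$. The theorem follows by taking $u$ to be first the bias of one ordinary Markov chain, and then the discounted value of the learned policy. Section 7 contains the whole argument, and Section 5.1 credits its non-robust antecedents.

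**Optimal constants and wider scope:** The constants $8$ and $5$ both become $1$, which is best possible. The same inequality covers the span parameter of the later works, as well as non-rectangular uncertainty sets when the kernel is fixed over time.

## 2. Preliminaries and Problem Formulation

**Discounted and average reward MDPs.** Let $\mathcal S$ and $\mathcal A$ be finite, let $r:\mathcal S\times\mathcal A\to[0,1]$, and let $\Pi$ be the set of stationary, possibly randomized, policies. For $\pi\in\Pi$ and a kernel $\mathsf P=\{\mathsf P^a_s\}$, write
$$r_\pi(s)=\sum_a\pi(a|s)r(s,a),\qquad \mathsf P_\pi(s,s')=\sum_a\pi(a|s)\mathsf P^a_{s,s'}.$$
Vector inequalities are entrywise, $e$ is the all-one vector, and $\mathbf{Sp}(u)=\max u-\min u$.

Let $\kappa=(\mathsf P_0,\mathsf P_1,\dots)$ be a sequence of kernels, where $\mathsf P_t$ governs the transition at time $t$. With $r_t=r(S_t,A_t)$, $S_0=s$ and $\gamma\in[0,1)$, the discounted value and the gain are
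$$V^\pi_{\gamma,\kappa}(s)=\sum_{t\ge0}\gamma^t\,\mathbb E_{\pi,\kappa}[r_t],\qquad g^\pi_\kappa(s)=\liminf_{n\to\infty}\frac1n\sum_{t<n}\mathbb E_{\pi,\kappa}[r_t].\tag{1}$$

We identify a kernel $\mathsf P$ with the constant sequence $(\mathsf P,\mathsf P,\dots)$. In that case the limit in (1) exists, and the bias is $h^\pi_{\mathsf P}=\sum_{t\ge0}(\mathsf P_\pi^tr_\pi-g^\pi_{\mathsf P})$, summed in the Cesàro sense if the chain is periodic. Separating the term $t=0$ gives the Poisson equation of a finite Markov chain (Puterman, 1994, Section 8.2):
$$r_\pi+\mathsf P_\pi h^\pi_{\mathsf P}=h^\pi_{\mathsf P}+g^\pi_{\mathsf P}.\tag{2}$$
If $\mathsf P_\pi$ is a unichain, meaning that it has a single recurrent class, then $g^\pi_{\mathsf P}$ is a constant vector.

**Robust MDPs.** Let $\mathcal P=\bigotimes_{s,a}\mathcal P^a_s$ with each $\mathcal P^a_s\subseteq\Delta(\mathcal S)$ nonempty. The robust discounted MDP (DMDP) and the robust average reward MDP (AMDP) have the objectives
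$$V^\pi_{\gamma,\mathcal P}(s)=\inf_\kappa V^\pi_{\gamma,\kappa}(s),\qquad g^\pi_{\mathcal P}(s)=\inf_\kappa g^\pi_\kappa(s),\tag{3}$$
where $\kappa$ ranges over all sequences in $\mathcal P$. A policy $\hat\pi\in\Pi$ is *$\epsilon_\gamma$-optimal* for the robust DMDP if $V^{\hat\pi}_{\gamma,\mathcal P}\ge V^\pi_{\gamma,\mathcal P}-\epsilon_\gamma e$ for all $\pi\in\Pi$.

We use one fact about robust MDPs, the discounted policy evaluation equation (Iyengar, 2005). For compact $\mathcal P^a_s$ and every $\pi\in\Pi$, it gives
$$V^\pi_{\gamma,\mathcal P}\le r_\pi+\gamma\,\mathsf Q_\pi V^\pi_{\gamma,\mathcal P}\quad\text{for every }\mathsf Q\in\mathcal P,\tag{4}$$
$$V^\pi_{\gamma,\mathcal P}=V^\pi_{\gamma,\mathsf P}\quad\text{for some }\mathsf P\in\mathcal P.\tag{5}$$
Section 9 recalls the short proof.

## 3. Reduction Theorem for Robust AMDPs

The assumption and the definition below are those of Roch et al. (2025).

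**Assumption 3.1.** Each $\mathcal P^a_s$ is compact, and $\mathsf P_\pi$ is a unichain for every $\mathsf P\in\mathcal P$ and every deterministic $\pi\in\Pi$.

Randomized policies then also induce unichains. Indeed, two recurrent classes of $\mathsf P_\pi$ would be disjoint closed sets for any deterministic policy that selects actions in the support of $\pi$.

**Definition 3.2.** Let $\pi^*\in\Pi$ be any maximizer of $g^\pi_{\mathcal P}$. The robust optimal bias span is
$$\mathcal H=\max_{\mathsf P\in\mathcal P}\mathbf{Sp}(h^{\pi^*}_{\mathsf P}).$$

**Remark 3.3.** *The maximum exists (Section 9), and any upper bound may be used in its place. Roch et al. write a limit in (1), which need not exist for time-varying $\kappa$. Our proof applies whether that limit is read as a lower limit, as an upper limit, or as a restriction to the sequences for which it exists.*

**Theorem 3.4.** *(Reduction) Under Assumption 3.1, let $0<\epsilon\le\mathcal H$ and $\gamma=1-\epsilon/\mathcal H$. If $\hat\pi$ is $\epsilon_\gamma$-optimal for the robust DMDP, then for every state $s$,*
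$$g^{\pi^*}_{\mathcal P}(s)-g^{\hat\pi}_{\mathcal P}(s)\le\Big(1+\frac{\epsilon_\gamma}{\mathcal H}\Big)\epsilon .$$

The condition on $\epsilon$ says only that $\gamma\in[0,1)$. The theorem thus implies the bound $(8+5\epsilon_\gamma/\mathcal H)\epsilon$ of Roch et al. in full. For the choice $\epsilon_\gamma=\mathcal H$ made in their algorithms, the loss falls from $13\epsilon$ to $2\epsilon$.

The idea of the proof is as follows. Under a fixed kernel, the expected total reward of $\pi^*$ never falls more than $\mathcal H$ behind its long-run rate. A discounted sum is an average of such totals, so the discounted value of $\pi^*$ is large at *every* state. The same then holds for $\hat\pi$, up to $\epsilon_\gamma$. The adversary therefore has no state of low value toward which to steer $\hat\pi$, and the long-run reward of $\hat\pi$ must be large too.

## 4. Tightness and Extensions

The results of this section are proved in Section 8. Theorem 3.4 does not depend on them.

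**Proposition 4.1.** *If Theorem 3.4 holds for all instances with the bound $(a+b\,\epsilon_\gamma/\mathcal H)\epsilon$, where $a$ and $b$ are constants, then $a\ge1$ and $b\ge1$.*

The proof of Theorem 3.4 never uses the optimality of $\pi^*$, and it uses the unichain condition only to make one gain constant. This leads to two variants.

**Theorem 4.2.** *Let $\gamma\in[0,1)$, let $\pi\in\Pi$ be arbitrary, and let $\hat\pi$ be $\epsilon_\gamma$-optimal for the robust DMDP. No unichain condition is assumed.*

*(1) Let $\mathcal P$ be rectangular and compact. If $g\in\mathbb R$ and $u\in\mathbb R^{\mathcal S}$ satisfy $r_\pi+\mathsf Q_\pi u\ge u+ge$ for all $\mathsf Q\in\mathcal P$, then for every $s$,*
$$g^{\hat\pi}_{\mathcal P}(s)\ge g-(1-\gamma)\big(\mathbf{Sp}(u)+\epsilon_\gamma\big).$$

*(2) Let $\mathcal P$ be any nonempty set of kernels, and restrict both infima in (3) to constant sequences. Then for every $s$,*
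$$g^{\hat\pi}_{\mathcal P}(s)\ge\min_x g^\pi_{\mathcal P}(x)-(1-\gamma)\Big(\sup_{\mathsf P\in\mathcal P}\mathbf{Sp}(h^\pi_{\mathsf P})+\epsilon_\gamma\Big).$$

Part (1) applies, with $\pi$ greedy, to every solution $(g,u)$ of the robust optimality equation
$$g+u(s)=\max_a\Big\{r(s,a)+\min_{p\in\mathcal P^a_s}p^\top u\Big\}.\tag{6}$$
It thus gives the reduction, with constants $1$, for the span parameter of Yang et al. (2026).

**Remark 4.3.** *For an arbitrary optimal $\pi^*$, the quantity $\mathcal H$ controls neither the span of the optimal discounted value nor the span of a solution of (6). Section 8.3 gives an example. An argument through these spans, such as inequality (51) of Roch et al. (2025), therefore needs a suitable choice of $\pi^*$. Theorem 3.4 holds for every choice.*

## 5. Related Work

### 5.1. Comparison with Prior Art

**The original proof.** Roch et al. (2025, Section 11) adapt the non-robust argument of Wang et al. (2022) through three lemmas.

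1. They bound $\|g^\pi_{\mathcal P}-(1-\gamma)V^\pi_{\gamma,\mathcal P}\|_\infty$ by a span. This uses limiting matrices and the fact that constant sequences suffice for the worst-case gain.
2. They bound the span of the optimal discounted value. This uses the solvability of (6) and a structure theorem for robust Bellman solutions (Wang et al., 2023b).
3. They bound the span of $V^{\pi^*}_{\gamma,\mathcal P}$ through an expansion in finite-horizon values.

Our proof drops both span bounds and all of the imported average reward theorems. Its only inputs, (2), (4) and (5), are elementary, and the original proof relies on them as well.

**Later robust reductions.** Yang et al. (2026) obtain minimax sample complexity for total variation sets. Their parameter is defined by the least span of a solution of (6). To reach a statement about $\mathcal H$ by that route, one must prove that (6) is solvable and then compare the two parameters, which they do in separate appendices. Lu et al. (2026) treat weakly communicating models. They also solve (6) first, and then bound the span of the optimal discounted value by $2\,\mathbf{Sp}(u)$. Our proof needs none of these steps. This comparison concerns the prerequisites that the two papers state, not the length of their individual lemmas, and we do not reprove their statistical results or those of Roch et al.

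**Sources of the ideas.** For a single fixed kernel, both halves of our argument are known.

- The inequality $g^\pi_{\mathsf P}\ge(1-\gamma)\min_sV^\pi_{\gamma,\mathsf P}(s)\,e$ underlies Lemma 6 of Wang et al. (2022), and appears inside the first lemma of Roch et al.
- Bounds on $V_\gamma-g/(1-\gamma)$ by a bias span appear in Wei et al. (2020) and Zurek & Chen (2024). See also Boone (2023).
- The closest antecedents are Zurek & Chen (2025) and Zurek et al. (2025). In non-robust MDPs, they use the first inequality one-sidedly and compete against a single policy through its own bias span.

The telescoping is the classical verification argument for average reward (Puterman, 1994, Section 8.4), and the passage to discounted sums is Abel summation. Our contribution is to obtain both halves from one inequality that holds for time-varying kernels, and to observe that this proves the robust theorem with no robust average reward theory.

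### 5.2. Other Related Work

**Robust AMDPs.** Wang et al. (2023a) and Grand-Clément et al. (2023) study the limit $\gamma\to1$. Chen et al. (2025) give a reduction under uniform ergodicity.

**Non-robust AMDPs.** Kakade (2001) bounds the average reward of discounted solutions in terms of mixing, and Jin & Sidford (2021) use a mixing-based reduction to bound sample complexity.

## 6. Conclusion

The reduction from robust average reward to robust discounted reward follows from one telescoping inequality, applied to a bias and then to a discounted value. The argument keeps the original hypotheses, allows time-varying kernels and randomized policies, and yields the best possible constants.

## References

Boone, V. When do discounted-optimal policies also optimize the gain? arXiv:2304.08048, 2023.

Chen, Z., Wang, S., and Si, N. Sample complexity of distributionally robust average-reward reinforcement learning. arXiv:2505.10007, 2025.

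Grand-Clément, J., Petrik, M., and Vieille, N. Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618, 2023.

Iyengar, G. N. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

Jin, Y. and Sidford, A. Towards tight bounds on the sample complexity of average-reward MDPs. In *ICML*, 2021.

Kakade, S. Optimizing average reward using discounted rewards. In *COLT*, 2001.

Lu, C., Chen, Z., and Si, N. Distributionally robust average-reward reinforcement learning: Finite-sample guarantees under weak communication. arXiv:2609.32727, 2026.

Nilim, A. and El Ghaoui, L. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5):780–798, 2005.

Puterman, M. L. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

Roch, Z., Atia, G., and Wang, Y. A reduction framework for distributionally robust reinforcement learning under average reward. In *ICML*, PMLR 267, 2025.

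Wang, J., Wang, M., and Yang, L. F. Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603, 2022.

Wang, Y., Velasquez, A., Atia, G., Prater-Bennette, A., and Zou, S. Robust average-reward Markov decision processes. In *AAAI*, 2023a.

Wang, Y., Velasquez, A., Atia, G., Prater-Bennette, A., and Zou, S. Model-free robust average-reward reinforcement learning. In *ICML*, 2023b.

Wei, C.-Y., Jafarnia-Jahromi, M., Luo, H., Sharma, H., and Jain, R. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. In *ICML*, 2020.

Yang, Y., Chen, Y., and Chi, Y. Robust average-reward Markov decision processes: Minimax-optimal learning via plug-in reductions. arXiv:2608.06545, 2026.

Zurek, M. and Chen, Y. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. arXiv:2403.11477, 2024.

Zurek, M. and Chen, Y. Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. arXiv:2502.11238, 2025.

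Zurek, M., Zamir, G., and Chen, Y. Optimal single-policy sample complexity and transient coverage for average-reward offline RL. arXiv:2506.20904, 2025.

# Appendix

## 7. Proof of Theorem 3.4

We need one lemma.

**Lemma 7.1.** *Let $\pi\in\Pi$, $\kappa=(\mathsf P_t)_{t\ge0}$, $u\in\mathbb R^{\mathcal S}$ and $c\in\mathbb R$ satisfy*
$$r_\pi+(\mathsf P_t)_\pi\,u\ge u+ce\quad\text{for all }t.$$
*Then for every state $s$ and every $\gamma\in[0,1)$,*
$$\text{(a)}\ \ g^\pi_\kappa(s)\ge c,\qquad\qquad\text{(b)}\ \ V^\pi_{\gamma,\kappa}(s)\ge\frac c{1-\gamma}-\mathbf{Sp}(u).$$

*Proof.* Evaluating the hypothesis at $S_t$ and taking expectations gives $\mathbb E[r_t-c]\ge\mathbb E[u(S_t)-u(S_{t+1})]$. Hence, for all $n\ge1$,
$$\sum_{t<n}\mathbb E[r_t-c]\ \ge\ u(s)-\mathbb E[u(S_n)]\ \ge\ -\mathbf{Sp}(u).\tag{7}$$
For (a), divide by $n$ and let $n\to\infty$. For (b), average (7) over $n\ge1$ with the probability weights $(1-\gamma)\gamma^{n-1}$. The double sum converges absolutely, and its $t$-th term receives total weight $\sum_{n>t}(1-\gamma)\gamma^{n-1}=\gamma^t$. ∎

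**Theorem 7.2.** *(Restatement of Theorem 3.4) Under Assumption 3.1, let $\gamma\in[0,1)$ and let $\hat\pi$ be $\epsilon_\gamma$-optimal for the robust DMDP. Then for every $s$,*
$$g^{\hat\pi}_{\mathcal P}(s)\ge g^{\pi^*}_{\mathcal P}(s)-(1-\gamma)(\mathcal H+\epsilon_\gamma).$$

*Proof.* By (5), choose $\mathsf P\in\mathcal P$ with $V^{\pi^*}_{\gamma,\mathcal P}=V^{\pi^*}_{\gamma,\mathsf P}$. Since $\mathsf P_{\pi^*}$ is a unichain, $g^{\pi^*}_{\mathsf P}=ge$ for a scalar $g$. By (3), $g\ge g^{\pi^*}_{\mathcal P}(s)$ for all $s$. Put
$$V=V^{\hat\pi}_{\gamma,\mathcal P},\qquad c=g-(1-\gamma)(\mathcal H+\epsilon_\gamma).$$
It suffices to show that $g^{\hat\pi}_{\mathcal P}\ge ce$.

**Step 1.** By (2), Lemma 7.1(b) applies to $\pi^*$ and $\mathsf P$, with potential $h^{\pi^*}_{\mathsf P}$ and constant $g$. Together with the $\epsilon_\gamma$-optimality of $\hat\pi$, it gives
$$V\ \ge\ V^{\pi^*}_{\gamma,\mathsf P}-\epsilon_\gamma e\ \ge\ \Big(\frac g{1-\gamma}-\mathcal H-\epsilon_\gamma\Big)e\ =\ \frac c{1-\gamma}\,e.\tag{8}$$

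**Step 2.** For every $\mathsf Q\in\mathcal P$, the matrix $\mathsf Q_{\hat\pi}$ is stochastic, so (4) and (8) give
$$r_{\hat\pi}+\mathsf Q_{\hat\pi}V=\big(r_{\hat\pi}+\gamma\mathsf Q_{\hat\pi}V\big)+(1-\gamma)\mathsf Q_{\hat\pi}V\ \ge\ V+ce.\tag{9}$$
Lemma 7.1(a), with potential $V$, now shows that $g^{\hat\pi}_\kappa\ge ce$ for every sequence $\kappa$ in $\mathcal P$. ∎

Substituting $1-\gamma=\epsilon/\mathcal H$ gives the form stated in Theorem 3.4.

## 8. Proofs for Section 4

### 8.1. Proof of Proposition 4.1

Fix $p\in(0,1)$ and $\epsilon_\gamma\ge0$. Take $\gamma<1$ large enough that $\rho:=\gamma p-(1-\gamma)\epsilon_\gamma\ge0$. Let $\mathcal S=\{0,1\}$, let $\nu$ be the distribution with $\nu(1)=p$, and let $\mathcal P$ consist of the following single kernel.

- In state $1$, both actions pay $1$ and draw the next state from $\nu$.
- In state $0$, action *go* pays $0$ and draws the next state from $\nu$.
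- In state $0$, action *stay* pays $\rho$ and remains at $0$.

State $0$ is reachable under every policy, so Assumption 3.1 holds. A finite MDP has a deterministic optimal policy under either criterion, so it suffices to compare *go* and *stay*. The policy *go* has gain $p$ and bias $(-p,1-p)$, while *stay* has gain $\rho<p$. We may thus take $\pi^*=$ *go*, which gives $\mathcal H=1$ and $\epsilon=1-\gamma$.

Let $d=V^{go}_\gamma-V^{stay}_\gamma$. Then $d(0)=(\gamma p-\rho)/(1-\gamma)=\epsilon_\gamma$. Also $d(1)=\gamma\big(p\,d(1)+(1-p)\,d(0)\big)$, so
$$d(1)=\frac{\gamma(1-p)}{1-\gamma p}\,\epsilon_\gamma\in[0,\epsilon_\gamma].$$
Hence *go* is discount optimal and *stay* is $\epsilon_\gamma$-optimal. The average reward loss of *stay* is $p-\rho=(p+\epsilon_\gamma)\epsilon$.

It follows that $p+\epsilon_\gamma\le a+b\,\epsilon_\gamma$ for all $p\in(0,1)$ and $\epsilon_\gamma\ge0$. Taking $\epsilon_\gamma=0$ and $p\to1$ gives $a\ge1$. Taking $\epsilon_\gamma\to\infty$ gives $b\ge1$. ∎

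### 8.2. Proof of Theorem 4.2

In each part, let $c$ be the claimed lower bound. We may assume that it is finite.

(1) Lemma 7.1(b) applies to $\pi$ and every $\kappa$, with potential $u$ and constant $g$. Taking the infimum over $\kappa$ and using $\epsilon_\gamma$-optimality gives $(1-\gamma)V^{\hat\pi}_{\gamma,\mathcal P}\ge ce$. Step 2 above then applies unchanged.

(2) Put $g=\min_xg^\pi_{\mathcal P}(x)$. For each $\mathsf P\in\mathcal P$, equation (2) gives $r_\pi+\mathsf P_\pi h^\pi_{\mathsf P}\ge h^\pi_{\mathsf P}+ge$. Apply Lemma 7.1(b), take the infimum over $\mathsf P$, and use $\epsilon_\gamma$-optimality. This gives $(1-\gamma)V^{\hat\pi}_{\gamma,\mathcal P}\ge ce$.

Now fix $\mathsf Q\in\mathcal P$ and let $V=V^{\hat\pi}_{\gamma,\mathsf Q}$. Then $V=r_{\hat\pi}+\gamma\mathsf Q_{\hat\pi}V$ and $V\ge V^{\hat\pi}_{\gamma,\mathcal P}$, so (9) holds for this $\mathsf Q$. Lemma 7.1(a) gives $g^{\hat\pi}_{\mathsf Q}\ge ce$. ∎

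### 8.3. Example for Remark 4.3

Take a single kernel on $\{0,1\}$ in which state $1$ is absorbing and pays $1/2$. In state $0$, action *leave* pays $0$ and moves to $1$. Action *linger* pays $1$ and moves to $1$ with probability $q\in(0,1)$.

Assumption 3.1 holds, and every policy has gain $1/2$. We may therefore take $\pi^*=$ *leave*, for which $\mathcal H=1/2$. The discount optimal policy is *linger*, and its value has span $1/\big(2(1-\gamma+\gamma q)\big)$. Every solution of (6) has $u(0)-u(1)=1/(2q)$. Both quantities are unbounded as $q\to0$ and $\gamma\to1$.

## 9. Proofs of the Standard Facts

**Equations (4) and (5).** The map
$$(Tu)(s)=\sum_a\pi(a|s)\Big(r(s,a)+\gamma\min_{p\in\mathcal P^a_s}p^\top u\Big)$$
is a $\gamma$-contraction in the supremum norm. Its fixed point $U$ satisfies $U\le r_\pi+\gamma\mathsf Q_\pi U$ for all $\mathsf Q\in\mathcal P$. Equality holds for the kernel $\mathsf P$ assembled from the minimizers, which lies in $\mathcal P$ by rectangularity. Iterating along any $\kappa$ gives
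$$U(s)\le\mathbb E_{\pi,\kappa}\Big[\sum_{t<n}\gamma^tr_t+\gamma^nU(S_n)\Big],$$
with equality for $\kappa=\mathsf P$. Letting $n\to\infty$ yields $U=V^\pi_{\gamma,\mathcal P}=V^\pi_{\gamma,\mathsf P}$. ∎

**Existence of $\mathcal H$.** Fix a state $s_0$ and consider the square linear system
$$ge+(I-\mathsf P_{\pi^*})h=r_{\pi^*},\qquad h(s_0)=0$$
in the unknowns $(g,h)$. In the homogeneous system, multiplying by a stationary distribution gives $g=0$. Then $h=\mathsf P_{\pi^*}h$, which on a unichain forces $h$ to be constant, and hence zero.

The system is therefore nonsingular, and its solution depends continuously on $\mathsf P\in\mathcal P$. By (2), its component $h$ differs from $h^{\pi^*}_{\mathsf P}$ by a constant vector. Thus $\mathbf{Sp}(h^{\pi^*}_{\mathsf P})$ is continuous on the compact set $\mathcal P$ and attains its maximum. ∎
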